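# Onset of chaos in large complex systems at the May–Wigner threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ degrees of freedom with linear relaxation, coupled by a smooth, homogeneous and isotropic Gaussian field with gradient and solenoidal parts. The initial condition is independent of the field, and $N\to\infty$ before $t\to\infty$. We prove that whenever the solenoidal part is present, however weakly, the Lyapunov exponent changes sign exactly where the mean number of equilibria becomes exponentially large. We compute the exponent on the stable side, and determine its linear growth just beyond the threshold up to a factor of two. If the gradient part is weak enough, the exponent is positive throughout the topologically non-trivial phase. Under a comparison condition on the two covariance profiles, it is also positive for any non-zero solenoidal part once the relaxation is weak enough. Wherever it is positive, nearby trajectories separate macroscopically and the motion settles on no equilibrium or cycle. Stationarity is not assumed. Intermediate parameter values remain open.

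**Significance.** Counting equilibria reveals a sharp transition in the phase portrait of a large random system, but does not say how the system moves. Here the same transition is shown to be the onset of chaos. Chaos is also established in part of the region where stable equilibria are, on average, exponentially abundant.

---

May's criterion [1] predicts that an equilibrium of a large, randomly coupled system loses stability when the interactions outweigh the relaxation of the individual components. Being linear, it cannot tell what the system does next.

Fyodorov and Khoruzhenko [2] introduced a nonlinear model with a scaled relaxation strength $m$ and a potentiality parameter $\tau$. They found that the mean number of equilibria grows exponentially with $N$ when $m<1$. Ben Arous, Fyodorov and Khoruzhenko [3] classified these equilibria by instability index. In their phase diagram, stable equilibria are typically absent below a curve $\tau=\tau_0(m)$ (absolute instability) and on average abundant above it (relative instability). Typical counts have since been computed by the replica method [4], and concentration has been proved in a spherical model [5].

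The dynamical meaning of this diagram was left open in ref. [3]. That paper discusses three possibilities for $m<1$: chaos, attraction to periodic orbits, and trapping near equilibria with few unstable directions.

The expectation of chaos goes back to Sompolinsky, Crisanti and Sommers [6, 7]. For networks with independent couplings, they assumed a stationary state and related its Lyapunov exponent to the ground state of a Schrödinger operator. This theory has recently been extended to the full Lyapunov spectrum [8]. A gradient component adds a memory term [9, 10], and the mean-field equations are then no longer explicitly solvable. The work closest to ours is that of Fournier and Urbani [11]. They integrated such equations numerically for polynomial fields and found positive exponents whenever the interactions were non-reciprocal. Rigorous work on related spherical models gives the mean-field limit on bounded time intervals and, at high temperature, convergence to stationarity [12, 13].

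In this paper we prove that the transition at $m=1$ is a transition to chaos, for every $\tau<1$. The method does not require knowing whether the dynamics becomes stationary.

### Model assumptions

We consider the model of refs. [2, 3],
$$\dot x=-\mu x+f(x),\qquad f_i=-\frac{\partial V}{\partial x_i}+\frac1{\sqrt N}\sum_{j=1}^N\frac{\partial A_{ij}}{\partial x_j},\qquad x\in\mathbb R^N .$$
The scalar field $V$ and the antisymmetric matrix field $A$ are independent, centered and Gaussian, with
$$\langle V(x)V(y)\rangle=v^2\Gamma_V(|x-y|^2),$$
$$\langle A_{ij}(x)A_{kl}(y)\rangle=a^2\Gamma_A(|x-y|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$
The profiles $\Gamma_V,\Gamma_A$ are fixed. They are Laplace transforms of finite positive measures with all moments finite, normalized by $\Gamma_V''(0)=\Gamma_A''(0)=1$. All constants may depend on them. The parameters are
$$m=\frac{\mu}{\sqrt{4N(v^2+a^2)}}>0,\qquad \tau=\frac{v^2}{v^2+a^2}.$$
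We assume $0\le\tau<1$ throughout. Measuring time in units of $(4N(v^2+a^2))^{-1/2}$ and rescaling $f$ accordingly gives
$$\dot x=-mx+f(x).\tag{1}$$

### Statistics of trajectories

Fix $\rho>0$, and let $x(0)$ be any point of norm $\rho$ chosen independently of $f$. Let $U_t=\partial x(t)/\partial x(0)$. We show that the mean square amplification of an infinitesimal perturbation,
$$G(t)=\lim_{N\to\infty}\frac1N\operatorname{Tr}U_t^TU_t ,$$
exists in probability and is non-random. The same holds for distances between points of a trajectory, and for the contraction rate
$$M(t)=\lim_{N\to\infty}\big(m-N^{-1}\operatorname{div}f(x(t))\big).$$
The lower and upper Lyapunov exponents are
$$\lambda_-=\liminf_{t\to\infty}\frac{\ln G(t)}{2t},\qquad \lambda_+=\limsup_{t\to\infty}\frac{\ln G(t)}{2t}.$$
This is the order of limits used in refs. [6, 11].

### Lyapunov exponents on both sides of the threshold

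**Theorem 1.** *Let $0\le\tau<1$.*

*(a) If $m\ge1$, then*
$$\lambda_-=\lambda_+=-(m-1)\Big(1-\frac\tau m\Big).$$
*The trajectory comes to rest: $\lim_{t,u\to\infty}\lim_{N\to\infty}|x(t)-x(u)|=0$.*

*(b) As $m\uparrow1$,*
$$\big(\tfrac12-o(1)\big)(1-\tau)(1-m)\le\lambda_-\le\lambda_+\le\big(1+o(1)\big)(1-\tau)(1-m),$$
*and $\limsup_{t\to\infty}|M(t)-m-\tau/m|=o(1-m)$. These estimates are uniform in $\rho$ and for $\tau$ in compact subsets of $[0,1)$.*

The next two theorems reach far from the threshold.

**Theorem 2.** *There is $\tau_1>0$ such that $\lambda_->0$ for all $0\le\tau<\tau_1$, all $0<m<1$ and all $\rho$.*

**Theorem 3.** *Suppose that $\inf_{s\ge0}\Gamma_A''(s)/\Gamma_V''(s)>0$, as holds when $\Gamma_A=\Gamma_V$. For every $\tau<1$ there is $m_1(\tau)>0$ such that $\lambda_-\ge m_1(\tau)-m$ for all $m$ and $\rho$.*

Since $\tau_0(m)\to0$ as $m\to0$, both theorems cover part of the phase of relative instability. Theorem 3 does so for every $0<\tau<1$.

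A trajectory resting near an unstable equilibrium would also have a positive exponent. The following result rules out this explanation. Distances in it are limits as $N\to\infty$.

**Theorem 4.** *If $\lambda_->0$, there are $c\in(0,\rho]$ and $t_*<\infty$ with the following properties.*

*(a) Two trajectories starting on the sphere of radius $\rho$ at distance $\delta\in(0,c)$, independently of $f$, reach distance $c$ by time $t_*+(2/\lambda_-)\ln(c/\delta)$.*

*(b) There are times $t_1<t_2<\dots$ at which the points $x(t_i)$ have pairwise distances at least $c/4$.*

By (b), the limiting trajectory approaches no equilibrium, periodic orbit or torus, stable or not.

### Discussion

For weakly potential systems, Theorems 1 and 2 give the sign of the exponent for every $m$: there is relaxation for $m>1$ and chaos for $m<1$. Under the hypothesis of Theorem 3, chaos is established near three sides of the square $0<m<1$, $0\le\tau<1$. The fourth side, $\tau=1$, consists of gradient flows.

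We expect chaos in the whole square, but do not prove it. Nor do we say what happens when $t\to\infty$ at fixed $N$, where a stable equilibrium might eventually capture the trajectory.

Theorem 1 also bears on the instability index. In ref. [3] the index is a function of the contraction rate divided by $1+\tau$. For the equilibria that dominate the annealed count, this ratio equals $m$. Along the trajectory it is, at late times,
$$\frac{M}{1+\tau}=1-\frac{1-\tau}{1+\tau}(1-m)+o(1-m).$$
For $\tau>0$ this differs from the annealed value. It agrees to first order with the replica prediction for typical equilibria (ref. [4], Eq. 19).

### Materials and Methods

The mean-field equations are of the type derived in refs. [9, 11, 14]. We justify them by sequential Gaussian conditioning, a technique of Bolthausen [15] that was applied to isotropic potentials by Benning and Döring [16].

In a stationary state, instability follows from the fact that the derivative of the correlation function is an odd zero mode of a Schrödinger operator [6]. Without stationarity that argument is unavailable. We replace it by two inequalities.

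First, $G$ is a sum of positive terms, each log-convex in the squared distances along the trajectory. Averaging these distances over time can therefore only lower the exponent, much as in Kingman's theorem on positive matrices [17].

Second, the mean-field equations bound the averaged displacement from above. For $\tau=0$, and near $m=1$ for every $\tau<1$, the trajectory moves too slowly to average out the instability of its Jacobian.

Theorem 3 uses a different comparison, based on the Haagerup–Bożejko inequality [18]. Complete proofs follow.

---

## Supplementary Information

### 1. The mean-field limit

Put
$$C_V(s)=-\tfrac\tau2\Gamma_V'(2s),\qquad C_A(s)=-\tfrac{1-\tau}2\Gamma_A'(2s),\qquad C=C_V+C_A,$$
$$b_V=-C_V',\qquad b=-C',\qquad \Delta=C(0)-C,\qquad \beta=-b'(0)>0 .$$
The functions $C_V,C_A,b_V,b$ are completely monotone, with $b_V(0)=\tau$, $b(0)=1$ and $b(\infty)=0$. In particular $b$ is log-convex, and
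$$b(s+s')\ge b(s)e^{-\beta s'},\qquad b_V(s)\ge\tau-\beta s .\tag{2}$$
For $d=x-y$ and $s=|d|^2/2$, differentiation of the covariances gives
$$\mathbf C(x,y):=N\langle f(x)f(y)^T\rangle=C(s)I-b_V(s)\,dd^T+O(N^{-1}).\tag{3}$$
The error comes from the solenoidal part. It is again a combination of $I$ and $dd^T$, and the bound holds locally uniformly in operator norm.

**Proposition 1.** *There are curves $X(t),Z(t)$ in a Hilbert space, with $|X(0)|=\rho$, and a kernel $0\le R(t,u)\le1$, $t\ge u\ge0$, with the following properties. Write*
$$s(t,u)=\tfrac12|X(t)-X(u)|^2,\qquad K(t,u)=b_V(s(t,u))R(t,u).$$
*Then*
$$X(t)=R(t,0)X(0)+\int_0^tR(t,u)Z(u)\,du,\tag{4}$$
*where $Z(t)\cdot X(0)=0$ and $Z(t)\cdot Z(u)=C(s(t,u))$. Also $R(u,u)=1$ and*
$$\partial_tR(t,u)=-M(t)R(t,u)+\int_u^tK(t,w)R(w,u)\,dw,\qquad M(t)=m+\int_0^tK(t,w)\,dw .\tag{5}$$
*In probability, $x(t)\cdot x(u)\to X(t)\cdot X(u)$, and the contraction rate tends to $M(t)$.*

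*If $\tilde x$ starts on the same sphere at distance $\delta$ from $x(0)$, independently of $f$, then*
$$(x-\tilde x)(t)\cdot(x-\tilde x)(t')\to\delta^2H_\delta(t,t'),$$
$$H_\delta(t,t')=R(t,0)R(t',0)+\int_0^t\!\!\int_0^{t'}R(t,u)R(t',u')\,(b_\delta H_\delta)(u,u')\,du'du .\tag{6}$$
*Here $b_\delta$ is the mean value of $b$ between $s$ and $s+\delta^2H_\delta/2$. Finally $G(t)=H_0(t,t)$, where $H_0$ solves Eq. 6 with $b_0=b(s)$.*

*Proof. Regularity.* For $j\le2$ and unit vectors $e_i$, consider the Gaussian process $e_0\cdot D^jf(x)[e_1,\dots,e_j]$. Its variance is $O(1/N)$, and its $L^2$ increments are $O(N^{-1/2})$ times the distance between indices. Dudley's bound and the Borell inequality [19] give, with probability tending to one,
$$\sup_{|x|\le r}\|D^jf(x)\|\le \mathrm{const}\,\sqrt{\ln(2+r)},\qquad j\le2 .$$
For large fixed $r$ this ball is forward invariant. On a bounded time interval, the Euler scheme with step $h$ therefore approximates Eq. 1 within $O(h)$, uniformly in $N$.

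*The discrete model.* List the points of the Euler schemes for $x$ and $\tilde x$ alternately as $x_1,x_2,\dots$. Choose $X_1,X_2$ with the same Gram matrix as $x_1,x_2$. Recursively, with $s_{kl}=|X_k-X_l|^2/2$, choose $Z_k\perp X_1,X_2$ such that $Z_k\cdot Z_l=C(s_{kl})$, and set
$$F_k=Z_k+\sum_{l<k}b_V(s_{kl})\,r_{kl}\,(X_l-X_k),\qquad X_{k+2}=X_k+h(F_k-mX_k).\tag{7}$$
Here $r_{kl}$ is the coefficient of $Z_l$ in $X_k$. It vanishes unless $l<k$ and $k-l$ is even.

The kernels $C$ and $C_A$ are mixtures of Gaussians, so they are strictly positive definite on distinct points. The point $X_{k+2}$ is the first to contain $Z_k$. By induction, the $X_k$ are distinct and the $Z_k$ are linearly independent.

*Conditioning.* Define $z_k\in\mathbb R^N$ by the first formula in Eq. 7, with the same numerical coefficients and with $f(x_k),x_l$ in place of $F_k,X_l$. Then $x_k$ is the same linear combination of $x_1,x_2,(z_l)$ as $X_k$ is of $X_1,X_2,(Z_l)$. We show by induction that the Gram matrix of the first family converges to that of the second.

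Given $f(x_l)$ for $l<k$, the point $x_k$ is determined. The vector $f(x_k)$ is then Gaussian with mean $\sum_{l<k}\mathbf C(x_k,x_l)w_l$, where
$$\sum_{l<k}\mathbf C(x_j,x_l)w_l=f(x_j),\qquad j<k .$$
The matrix of this system dominates $(C_A(s_{jl}))\otimes I-o(1)$, so its inverse is bounded.

Let $w^\circ$ solve $\sum_{l<k}C(s_{jl})w_l^\circ=z_j$ for $j<k$. The induction hypothesis gives $w_l^\circ\cdot x_j=r_{jl}+o(1)$ for $j\le k$. By Eq. 3,
$$\sum_{l<k}\mathbf C(x_j,x_l)w_l^\circ=\sum_{l<k}C(s_{jl})w_l^\circ+\sum_{l<j}b_V(s_{jl})r_{jl}(x_l-x_j)+o(1).$$
For $j<k$ the right-hand side is $f(x_j)+o(1)$, so $w=w^\circ+o(1)$. Taking $j=k$, the conditional mean of $z_k$ is $\sum_lC(s_{kl})w^\circ_l+o(1)$.

The conditional covariance of $z_k$ has norm $O(1/N)$. On the orthogonal complement of $x_1,\dots,x_k$ it equals $N^{-1}(\kappa_k+o(1))I$, where $\kappa_k$ is the last Schur complement of $(C(s_{jl}))_{j,l\le k}$. So the fluctuation has squared norm $\kappa_k+o(1)$ and is asymptotically orthogonal to all earlier vectors. This completes the induction.

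Similarly, $N^{-1}\operatorname{div}f(x_k)$ has conditional variance $O(1/N)$ and conditional mean
$$-\sum_{l<k}b_V(s_{kl})(x_k-x_l)\cdot w_l+o(1)=-\sum_{l<k}b_V(s_{kl})r_{kl}+o(1).$$

*Continuous time.* The two schemes have the same coefficients, which do not depend on $\delta$. Within each scheme, $r/h$ solves the Euler discretization of Eq. 5. For small $h$, each step is a combination of earlier values with non-negative weights of sum at most one. Hence $0\le r/h\le1$.

The limiting inner products for steps $h$ and $h'$ differ by $O(h+h')$, because both approximate the same flow. They therefore converge as $h\to0$, and by Gronwall's inequality so does $r/h$. The limiting Gram kernel is that of the curve defined by Eq. 4.

Let $\tilde s$ denote half the squared distance between a point of one trajectory and a point of the other. By symmetry, the difference of the two trajectories has Gram kernel $2(\tilde s-s)=\delta^2H_\delta$. The difference of the two curves $Z$ has Gram kernel $2(C(s)-C(\tilde s))$. This gives Eq. 6.

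Finally, $|x(t)-\tilde x(t)|=\delta|U_te|+O(\delta^2)$ uniformly in $N$, where $e\perp x(0)$ is the unit tangent pointing towards $\tilde x(0)$. Letting $\delta\to0$ gives $|U_te|^2\to H_0(t,t)$. By isotropy and the bound on $\|U_t\|$, we may average over an orthonormal basis. $\square$

### 2. Positivity and a priori bounds

Put $W(t,u)=R(t,u)\exp\int_u^tM$. By Eq. 5,
$$\partial_tW(t,u)=\int_u^tb_V(s(t,w))W(t,w)W(w,u)\,dw .$$
Iteration gives
$$W(t,u)=\sum_{n\ge0}\ \int_{t>t_1>\dots>t_{2n}>u}\ \sum_\pi\prod_{\{i,j\}\in\pi}b_V(s(t_i,t_j)),\tag{8}$$
where $\pi$ runs over non-crossing pairings. Consequently
$$W(t,u)\ge W(t,w)W(w,u),\qquad 1\le W(t,u)\le W_0(t-u)\le e^{2\sqrt\tau(t-u)}\tag{9}$$
for $t\ge w\ge u$. Here $W_0$ is the series with $b_V\equiv\tau$. Its Laplace transform $g(z)$, $z>2\sqrt\tau$, is the smallest positive root of
$$1/g+\tau g=z.\tag{10}$$
The first inequality in Eq. 9 also holds for $R$.

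Next define
$$G^{(n)}(t,u)=\iint\prod_{j=0}^nR(t_j,t_{j+1})R(t'_j,t'_{j+1})\prod_{j=1}^nb(s(t_j,t'_j)).\tag{11}$$
The integral is over two chains $t=t_0>\dots>t_{n+1}=u$ and $t=t'_0>\dots>t'_{n+1}=u$. Put $G_y=\sum_ny^nG^{(n)}$ and $G=G_1$. By Eq. 6, $G(t)=G(t,0)$.

Keeping only pairs of chains with equally many points above $w$ gives the first of the inequalities
$$G(t,u)\ge G(t,w)G(w,u),\qquad R(t,u)^2\le G_y(t,u)\le e^{2\sqrt y(t-u)} .\tag{12}$$
The last one uses $G^{(n)}\le(t-u)^{2n}/n!^2$. A tilde on $G$ will mean that $R$ is replaced by $W$, so that $\tilde G_y(t,u)=G_y(t,u)\exp(2\int_u^tM)$.

The kernel $R$ is the Green function of the operator
$$\mathcal Ly=\dot y+My-\int_0^tK(t,u)y(u)\,du .$$
Since $\mathcal L1=m$,
$$R(t,0)+m\int_0^tR(t,u)\,du=1,\qquad\text{and so}\qquad M(t)\le M_0:=m+\frac\tau m .\tag{13}$$
By Eqs. 4 and 13, $X$ is bounded. Since $\mathcal LX=Z$, so is $\dot X$.

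For a symmetric kernel $F$ write
$$\Pi F(t,t')=F(t,t')-\tfrac12F(t,t)-\tfrac12F(t',t').$$
Let $s^*=\limsup_{t,t'\to\infty}s(t,t')$.

**Proposition 2.**

*(a) $R(t,0)\ge e^{-mt}$.*

*(b) $\limsup_{T\to\infty}T^{-1}\int_0^T|\dot X|^2\le C(0)$.*

*(c) $\lambda_+\le1+\tau-\liminf_{t\to\infty} M(t)$.*

*(d) Suppose $\tau<m^2$. Then the mean lag*
$$\ell(t)=tR(t,0)+m\int_0^t(t-u)R(t,u)\,du$$
*is bounded. As $t,t'\to\infty$,*
$$m^2s=\Pi F+o(1),\qquad F(t,t')=m^2\iint R(t,u)R(t',u')\Delta(s(u,u'))\,du\,du' .\tag{14}$$
*In particular $m^2s^*\le\Delta(s^*)$.*

*Proof.* (a) Insert $R(t,u)\le R(t,0)/R(u,0)$ in Eq. 13. This gives $R(t,0)^{-1}\le1+m\int_0^tR(u,0)^{-1}du$, and Gronwall's inequality applies.

(b) Only inner products matter, so we may realize $Z$ as an orthogonal sum $Z_V\oplus Z_A$ with Gram kernels $C_V(s)$ and $C_A(s)$. The function $X\cdot Z_V=\int_0^tR(t,u)C_V(s(t,u))\,du$ is bounded. Its derivative is
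$$\dot X\cdot\Big(Z_V+\int_0^tK(t,u)(X(u)-X(t))\,du\Big)=\dot X\cdot(\dot X+mX-Z_A).$$
Hence $|\dot X|^2-\dot X\cdot Z_A$ has time average zero. Apply the Cauchy–Schwarz inequality and $|Z_A|^2\le C(0)$.

(c) We have $\tilde G(t,0)^{1/2}\le\sum_{n\ge1}W_0^{*n}(t)$. This sum increases with $t$. By Eq. 10, its Laplace transform $g/(1-g)$ is finite for $z>1+\tau$. So the sum is $O(e^{zt})$ for each such $z$.

(d) Apply the Green function to $\mathcal Lt=1+mt+\int_0^tK(t,u)(t-u)\,du$. This gives
$$\ell(t)=\int_0^tR(t,u)\Big(1+\int_0^uK(u,w)(u-w)\,dw\Big)du\le\frac1m\Big(1+\frac\tau m\sup_{u\le t}\ell(u)\Big).$$
Thus $\ell\le m/(m^2-\tau)$. Therefore $R(t,0)\to0$, and the measures $mR(t,u)\,du$ are tight in the lag $t-u$.

Eq. 4 now gives $m^2X(t)\cdot X(t')=C(0)-F(t,t')+o(1)$, which implies Eq. 14. The last assertion follows from $F\ge0$ and tightness. $\square$

### 3. Averaging over time

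Fix a sequence $T_j\to\infty$ along which $\ln G(T_j)/(2T_j)\to\lambda_-$. The speed is bounded. After passing to a subsequence, the limits
$$\bar s(l)=\lim_j\frac1{T_j}\int_0^{T_j}s(t+l,t)\,dt,\qquad \bar\Delta(l)=\lim_j\frac1{T_j}\int_0^{T_j}\Delta(s(t+l,t))\,dt$$
therefore exist locally uniformly. Here and below $X(t)=X(0)$ for $t<0$. Both functions are even.

Call a positive, continuous, bounded function $k$ on $[0,\infty)$ a *minorant* if, for some $t_0$,
$$mR(t,u)\ge k(t-u)\qquad\text{for all }t\ge u\ge t_0 .$$
Its *defect* is $\theta=1-\int k$, which is non-negative by Eq. 13. Let $p=k/(1-\theta)$. We denote the Laplace transforms by $\hat k$ and $\hat p$, and the unitary Fourier transform by $\mathcal F$.

**Proposition 3.** *Let $k$ be a minorant, and let $\lambda\in\mathbb R$ be such that $e^{-\lambda l}k(l)$ is bounded and integrable. Suppose that some bounded, compactly supported $\varphi\ge0$ satisfies*
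$$\int|\hat k(\lambda+i\omega)|^2\,|\mathcal F\varphi(\omega)|^2\,d\omega>m^2\int\frac{\varphi(l)^2}{b(\bar s(l))}\,dl .\tag{15}$$
*Then $\lambda_-\ge\lambda$.*

*Proof.* Fix $L>0$. Cut $[0,T]$ at $w,w+L,w+2L,\dots$, apply Eq. 12, and average over $w\in[t_0,t_0+L]$. The two end pieces have bounded length, so
$$\ln G(T,0)\ge\frac1L\int_{t_0}^{T-L}\ln G(u+L,u)\,du-O(1).\tag{16}$$
Bound $G(u+L,u)$ from below by replacing $R$ with $k/m$ in Eq. 11. Since $b$ is log-convex, Hölder's inequality shows that the logarithm of the resulting series is a convex functional of the kernel $s(u+\cdot,u+\cdot)$ on $[0,L]^2$. It is also continuous in the uniform norm.

Let $\bar G(L,L')$ be this series with the kernel $\bar s(t-t')$, and with the two chains running from $L$ and $L'$ down to $0$. Jensen's inequality in Eq. 16 gives $\bar G(L,L)\le e^{2\lambda_-L}$.

Put $B=b(\bar s)$. The kernel $\bar s(t-t')$ is a limit of averages of squared distances, and $b$ is completely monotone. By Schoenberg's theorem, $B(t-t')$ is positive definite. Hence $\bar G$ is a Gram kernel, and
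$$\bar G(L,L')\le e^{\lambda_-(L+L')}.$$

Suppose that $\lambda>\lambda_-$. Then $\iint e^{-\lambda(L+L')}\bar G(L,L')\,dL\,dL'$ is finite. Let $\kappa$ be the autocorrelation of $e^{-\lambda l}k(l)/m$, a continuous and strictly positive function on $\mathbb R$. Take the gaps of the two chains as integration variables. The integral becomes
$$\frac{\hat k(\lambda)^2}{m^2}\sum_{n\ge0}\int_{\mathbb R^n}\prod_{j=1}^n\kappa(l_j-l_{j-1})B(l_j)\,dl_j,\qquad l_0=0 .\tag{17}$$

The operator $\mathcal A\psi=\sqrt B\,\big(\kappa*(\sqrt B\psi)\big)$ is bounded and positive semidefinite on $L^2(\mathbb R)$, and its kernel is positive. Let $\psi$ be the unit vector proportional to $\varphi/\sqrt B$. Eq. 15 says that $(\psi,\mathcal A\psi)>1$.

Both $\sqrt B$ and $\sqrt B\kappa$ dominate positive multiples of $\psi$. So for $n\ge1$, the $n$-th term of Eq. 17 is at least a fixed positive multiple of
$$(\psi,\mathcal A^{n-1}\psi)\ge(\psi,\mathcal A\psi)^{n-1}.$$
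The series diverges, a contradiction. $\square$

To use this criterion we need an upper bound on $\bar s$. Set
$$E=\max_{s\ge0}\big(\Delta(s)-m^2s\big).$$

**Proposition 4.** *Let $\tau<m^2$ and let $k$ be a minorant. There is a finite positive measure $\nu$ such that, for all $l$,*
$$m^2\bar s(l)\le\int(1-\cos\omega l)\,|\hat p(i\omega)|^2\,\nu(d\omega)+8\theta s^*,\tag{18}$$
$$\int\big(1-|\hat p(i\omega)|^2\big)\,\nu(d\omega)\le E+8\theta s^* .\tag{19}$$

*Proof.* By Eq. 13, the $L^1$ distance between $mR(t,\cdot)$ and $p(t-\cdot)$ is at most $2\theta+o(1)$. Let $P$ denote convolution with $p$ in both time variables. Eq. 14 and tightness give
$$\limsup_{t,t'\to\infty}\big|m^2s-\Pi P\Delta(s)\big|\le8\theta s^* .\tag{20}$$
The function $C(0)-\bar\Delta$ is continuous and positive definite. By Bochner's theorem, $\bar\Delta(l)=\int(1-\cos\omega l)\,\nu(d\omega)$ for a finite measure $\nu$ with no atom at zero. The time average of $\Pi P\Delta(s)$ at lag $l$ is the integral in Eq. 18. So Eq. 18 follows from Eq. 20.

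By the definition of $E$, we have $\bar\Delta(l)\le E+m^2\bar s(l)$. Insert Eq. 18, average over $l\in[0,L]$, and let $L\to\infty$. This gives Eq. 19. $\square$

### 4. The threshold: proof of Theorem 1

Let $S(l)=\limsup_{t\to\infty}s(t+l,t)$ and $k_0(l)=me^{-M_0l}W_0(l)$. If $\tau<m^2$, then $k_0$ decays exponentially, and $\int k_0=1$ by Eq. 10.

**Proposition 5.** *Let $\tau<m^2$ and $\eta>0$. There is a minorant $k\le k_0$ with*
$$\theta\le\frac\beta{m^2-\tau}\int_0^\infty Sk_0+\eta,\qquad \liminf_{t\to\infty}M(t)\ge M_0-\frac{m\theta}{1-\theta}.\tag{21}$$

*Proof.* Put $S_0(l)=\sup_{t\ge t_0}s(t+l,t)$. Let $W_-$ be the series in Eq. 8 with $s(t_i,t_j)$ replaced by $S_0(|t_i-t_j|)$. Since $M\le M_0$, the function $k=me^{-M_0l}W_-$ is a minorant, and $k\le k_0$.

The function $k/m$ solves the stationary version of Eq. 5, with coefficients $M_0$ and $b_V(S_0)$. Integrating that equation over $l$ gives
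$$\frac1m\int b_V(S_0)\,k=M_0-\frac m{1-\theta}.\tag{22}$$
The left-hand side is at most $\liminf M-m$. This proves the second inequality.

By Eq. 2, the left-hand side is also at least $\tau(1-\theta)/m-(\beta/m)\int S_0k_0$. The right-hand side is at most $\tau/m-m\theta$. Hence $(m^2-\tau)\theta\le\beta\int S_0k_0$. Finally, $S_0\downarrow S$ boundedly as $t_0\to\infty$. $\square$

*Proof of (a).* Since $\Delta(s)<s$ for $s>0$, Proposition 2(d) gives $s^*=0$. So the trajectory comes to rest, and $S=\bar s=0$. By Proposition 5, $M(t)\to M_0$. Proposition 2(c) then gives $\lambda_+\le1+\tau-M_0$.

Now let $2\sqrt\tau<M_0+\lambda<1+\tau$. By Eq. 10, $\hat k_0(\lambda)>m$. The minorants just constructed increase to $k_0$ as $t_0\to\infty$, so one of them has $\hat k(\lambda)>m$. Eq. 15 then holds for a sufficiently dilated bump function $\varphi$. Thus
$$\lambda_-\ge1+\tau-M_0=-(m-1)(1-\tau/m).\qquad\square$$

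*Proof of (b).* Put $\varepsilon=1-m$. It suffices to consider sequences along which $\varepsilon\downarrow0$ and $\tau$ converges to a limit below one, with $\rho$ arbitrary. Along such a sequence, $k_0$ has uniformly exponential tails and converges in $L^1$ to a probability density $p_1$. By Eq. 10, the mean of $p_1$ is the limit of $1/(1-\tau)$. Let $\sigma^2>0$ be its variance.

*Step 1: the defect can be made $o(\varepsilon)$.* The ratio $\Delta(s)/s$ is decreasing and equals $1-\beta s/2+O(s^2)$. Proposition 2(d) therefore gives $s^*=O(\varepsilon)$. Proposition 5 with $\eta=\varepsilon^2$ gives a minorant with $\theta=O(\varepsilon)$. Since $k\le k_0$, we have $p\to p_1$ in $L^1$.

Eq. 20 now reads $s=\Pi Ps+O(\varepsilon^2)$ in the seminorm $\limsup_{t,t'\to\infty}|\cdot|$. The operator $P$ preserves kernels of the form $h(t)+h(t')$, and $\Pi$ annihilates them. So $\Pi P^j\Pi=\Pi P^j$, and iteration gives
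$$s=\Pi P^ns+O(n\varepsilon^2).$$
With $d(u)=p^{*n}(t+l-u)-p^{*n}(t-u)$, we have
$$\Pi P^ns(t+l,t)=-\tfrac12\iint d(u)d(u')s(u,u')\,du\,du' .$$
Therefore
$$S(l)\le\tfrac12s^*\,\|p^{*n}(\cdot+l)-p^{*n}\|_1^2+O(n\varepsilon^2).$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $n\to\infty$. By Prokhorov's local limit theorem [20], standardized convolution powers of a density with finite variance converge in $L^1$ to the Gaussian density. Hence $\|p_1^{*n}(\cdot+l)-p_1^{*n}\|_1\to0$, and $S(l)=o(\varepsilon)$ for each $l$.

Since $S\le s^*$, dominated convergence gives $\int Sk_0=o(\varepsilon)$. By Eq. 21, $\theta=o(\varepsilon)$ and $\liminf M\ge M_0-o(\varepsilon)$. With Eq. 13 this proves the assertion about $M$. With Proposition 2(c) it proves the upper bound on $\lambda_+$.

*Step 2: the averaged displacement.* Taylor expansion gives $E=(2+o(1))\varepsilon^2/\beta$, while $\theta s^*=o(\varepsilon^2)$.

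Fix $\eta\in(0,1)$. The densities $p$ converge to $p_1$ with uniformly exponential tails. So there are $\omega_0,c>0$ such that, for small $\varepsilon$,
$$1-|\hat p(i\omega)|^2\ge\begin{cases}(1-\eta)\sigma^2\omega^2,&|\omega|\le\omega_0,\\ c,&|\omega|>\omega_0.\end{cases}$$
Eq. 19 then gives
$$\nu(|\omega|>\omega_0)=O(\varepsilon^2),\qquad \int_{|\omega|\le\omega_0}\omega^2\,d\nu\le\frac{(2+o(1))\varepsilon^2}{(1-\eta)\beta\sigma^2}.$$
Insert these bounds in Eq. 18. Since $\eta$ is arbitrary,
$$\beta\,\bar s\big(y/\sqrt\varepsilon\big)\le\varepsilon\,y^2/\sigma^2+o(\varepsilon),\tag{23}$$
locally uniformly in $y$.

*Step 3: the criterion.* Take $\lambda=\gamma\varepsilon$ with $\gamma>0$. Take $\varphi(l)=\varepsilon^{1/4}\phi(\sqrt\varepsilon\,l)$, where $\phi\ge0$ is smooth, compactly supported and of unit $L^2$ norm. For fixed $\xi$,
$$|\hat k(\gamma\varepsilon+i\sqrt\varepsilon\,\xi)|^2=1-\varepsilon\Big(\frac{2\gamma}{1-\tau}+\sigma^2\xi^2\Big)+o(\varepsilon).$$
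For all $\xi$ the left-hand side differs from one by $O(\varepsilon(1+\xi^2))$. By dominated convergence, the left-hand side of Eq. 15 equals
$$1-\varepsilon\Big(\frac{2\gamma}{1-\tau}+\sigma^2\int\phi'^2\Big)+o(\varepsilon).$$
By Eqs. 2 and 23, its right-hand side is at most
$$1-2\varepsilon+\varepsilon\sigma^{-2}\int y^2\phi^2+o(\varepsilon).$$
So Eq. 15 holds for small $\varepsilon$ provided that, at the limiting value of $\tau$,
$$\int\big(\sigma^2\phi'^2+\sigma^{-2}y^2\phi^2\big)\,dy<2-\frac{2\gamma}{1-\tau}.$$
The infimum of the left-hand side is the ground state energy of a harmonic oscillator, which equals one for every $\sigma$. Every $\gamma<(1-\tau)/2$ is therefore admissible. $\square$

### 5. Weakly potential systems: proof of Theorem 2

By compactness, it suffices to show that $\lambda_->0$ eventually along any sequence with $\tau\to0$, $0<m<1$ and $m\to m_*\in[0,1]$, with $\rho$ arbitrary. The case $m_*=1$ is covered by Theorem 1(b).

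*The case $0<m_*<1$.* Since $W\ge1$, the function $k(l)=me^{-M_0l}$ is a minorant. Its defect $1-m/M_0$ tends to zero. Also $s^*\le C(0)/m^2$ and
$$\omega^2|\hat p(i\omega)|^2=M_0^2\big(1-|\hat p(i\omega)|^2\big).$$
Proposition 4 gives $\bar s(l)\le El^2/2+o(1)$, locally uniformly in $l$.

Eq. 15 is a strict inequality, so it persists under small changes of $\lambda$, $m$ and $\tau$. It is therefore enough to verify it at $\tau=0$, $m=m_*$, $\lambda=0$, with $B(l)=b(El^2/2)$ in place of $b(\bar s(l))$.

Take $\varphi=B\phi$. By the Cauchy–Schwarz inequality,
$$\int\frac{|\mathcal F\varphi|^2}{m^2+\omega^2}\,d\omega\ge\frac{(\int B\phi^2)^2}{\int(\phi'^2+m^2\phi^2)} .$$
So we need a compactly supported $\phi\ge0$ with
$$\int(B-m^2)\phi^2>\int\phi'^2 .\tag{24}$$

Define $s_0$ by $b(s_0)=m^2$, and put $Q(r)=b(s_0r^2)-m^2$ for $0\le r\le1$. Then
$$E=\int_0^{s_0}(b-m^2)\,ds=2s_0\int_0^1rQ\,dr .$$
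Let $l_0^2=2s_0/E$ and $\phi(l)=(1-l^2/l_0^2)_+$. The difference between the two sides of Eq. 24 equals
$$2l_0\int_0^1Q(r)\Big[(1-r^2)^2-\frac43r\Big]dr .$$
The bracket changes sign once, from positive to negative, at some $r_0\in(0,1)$. By convexity of $b$, the ratio $Q(r)/(1-r^2)$ is positive and non-increasing. So the integral is at least
$$\frac{Q(r_0)}{1-r_0^2}\int_0^1(1-r^2)\Big[(1-r^2)^2-\frac43r\Big]dr=\frac{Q(r_0)}{1-r_0^2}\Big(\frac{16}{35}-\frac13\Big)>0 .$$

*The case $m_*=0$.* Let $B_j$ be the minimum of $b(s(t,u))$ over $t,u\in[j,j+1]$. By Eq. 2, $\ln B_j\ge-\frac\beta2\int_j^{j+1}|\dot X|^2$. Proposition 2(b) gives, for all parameter values,
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\ln B_j\ge-\frac{\beta C(0)}2 .\tag{25}$$
The terms $n=0,1$ of Eq. 11 give $\tilde G(j+1,j)\ge1+B_j$. Eq. 9 and Proposition 2(a) give
$$\exp\int_0^TM=\frac{W(T,0)}{R(T,0)}\le e^{(2\sqrt\tau+m)T}.$$
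Combine these with Eq. 12 and the convexity of $y\mapsto\ln(1+e^y)$ to get
$$2\lambda_-\ge\ln\big(1+e^{-\beta C(0)/2}\big)-2m-4\sqrt\tau .$$
This is positive for small $m$ and $\tau$. $\square$

### 6. Weak relaxation: proof of Theorem 3

By hypothesis there is $q\in(0,1)$, depending on $\tau$ but not on $m$ or $\rho$, such that $b_V\le qb$. Put $y=(1+q)/2$. We show that $G(T,0)$ exceeds $R(T,0)^2$ by an exponentially large factor.

Choose vectors $\psi(t)$ with $\psi(t)\cdot\psi(u)=b_V(s(t,u))$. On the full Fock space over their span, with vacuum $\Omega$, let $Y(t)$ be the sum of the left creation operator of $\psi(t)$ and its adjoint. Then $\|Y(t)\|\le2$. Let $\mathcal T$ be the propagator defined by
$$\partial_t\mathcal T(t,u)=Y(t)\mathcal T(t,u),\qquad \mathcal T(u,u)=I .$$

For a tensor $\chi$ of degree $n$, let $\mathcal W(\chi)$ be its Wick product. This is the element of the algebra generated by the $Y(t)$ that maps $\Omega$ to $\chi$. The Haagerup–Bożejko inequality (ref. [18], Theorem 5.3.4) states that
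$$\|\mathcal W(\chi)\|\le(n+1)|\chi| .$$

Expand $\mathcal T$ in its time-ordered series and put each product in normal order. The contractions are non-crossing and enclose no uncontracted point. By Eq. 8, those between two consecutive uncontracted points sum to $W$. Hence $\mathcal T(t,u)=\sum_n\mathcal W(\chi_n)$, where
$$\chi_n=\int\prod_{j=0}^nW(t_j,t_{j+1})\ \psi(t_1)\otimes\dots\otimes\psi(t_n)$$
and the integral is over chains from $t$ to $u$.

In particular $W(t,u)=(\Omega,\mathcal T(t,u)\Omega)$ and $|\chi_n|^2\le q^n\tilde G^{(n)}(t,u)$. The Cauchy–Schwarz inequality gives
$$W(t,u)^2\le\|\mathcal T(t,u)\|^2\le A_1\tilde G_y(t,u),\qquad A_1=\sum_{n\ge0}(n+1)^2(q/y)^n .\tag{26}$$

Now take integers $u\le j<u+L$. In $\tilde G_y(u+L,u)$, consider the pairs of chains in which each chain has exactly one point in $(j,j+1)$, and these two points have the same index. By Eqs. 9 and 26, their total weight is at least
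$$\tilde G_y(u+L,j+1)\;yB_j\;\tilde G_y(j,u)\ \ge\ \frac{yB_j}{e^4A_1^2}\,\|\mathcal T(u+L,u)\|^2 .$$
Here we used $\|\mathcal T(j+1,j)\|\le e^2$.

A pair of chains with $n$ interior points each is counted for at most $n$ values of $j$, and $ny^n\le1/(1-y)$. Summing over $j$ gives
$$\|\mathcal T(u+L,u)\|^2\sum_{j=u}^{u+L-1}B_j\le A_2\,\tilde G(u+L,u),\qquad A_2=\frac{e^4A_1^2}{y(1-y)} .$$

Multiply these inequalities over $n$ consecutive blocks. The norm is submultiplicative and $\tilde G$ is supermultiplicative. With the arithmetic–geometric mean inequality, we obtain
$$\ln\frac{G(nL,0)}{R(nL,0)^2}=\ln\frac{\tilde G(nL,0)}{W(nL,0)^2}\ge n\ln\frac L{A_2}+\frac1L\sum_{j<nL}\ln B_j .$$
Choose $L=\lceil A_2e^{1+\beta C(0)/2}\rceil$, which does not depend on $m$ or $\rho$. By Eq. 25, the right-hand side is at least $(1-o(1))n$. Times that are not multiples of $L$ are handled by Eq. 12. Proposition 2(a) now gives
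$$\lambda_-\ge\frac1{2L}-m .\qquad\square$$

### 7. Separation of trajectories: proof of Theorem 4

Choose $c\in(0,\rho]$ so small that $\eta=\beta c^2/2<\lambda_-/4$, and put $y=e^{-\eta}$. The function $\ln G_y$ is convex in $\ln y$. Together with Eq. 12, this gives
$$\ln G_y(t,0)\ge(1+\eta)\ln G(t,0)-\eta\ln G_e(t,0)\ge(1+\eta)\ln G(t,0)-4\eta t .$$
So there is $t_*$ such that $G_y(t,0)\ge e^{\lambda_-t}$ for all $t\ge t_*$.

(a) The distance between the two trajectories is $\delta H_\delta(t,t)^{1/2}$. Iteration of Eq. 6 shows that $H_\delta\ge0$, and hence that $H_\delta\le H_0$.

Suppose the distance stays below $c$ on $[0,t]$, where $t\ge t_*$. By the Cauchy–Schwarz inequality, $\delta^2H_\delta\le c^2$ on $[0,t]^2$. By Eq. 2, $b_\delta\ge y\,b(s)$ there. Therefore
$$c^2>\delta^2H_\delta(t,t)\ge\delta^2G_y(t,0)\ge\delta^2e^{\lambda_-t}.$$
This is impossible at $t=t_*+(2/\lambda_-)\ln(c/\delta)$.

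(b) We claim that for every $T$, some $X(t)$ lies at distance at least $c/4$ from $X([0,T])$. Suppose not. Then for each $t$ there is $u\le T$ with $|X(t)-X(u)|<c/4$. The second trajectory has the same kernel $s$, so it satisfies the same inequality with the same $u$.

At time $u$ the two trajectories are within $\delta e^T$ of each other, by Eq. 12 and $H_\delta\le H_0$. They therefore stay within $c/2+\delta e^T$ at all times. For small $\delta$ this contradicts (a). The claim gives the times $t_i$ by induction. $\square$
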